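\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\def\eop{\hfill\rule{2.5mm}{2.5mm}}
\def\pf{\par\smallbreak\noindent {\bf Proof.} \ }
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\vr}{\mathrm{vrad}}
\newcommand{\tr}{\mathrm{tr}\,}

\begin{document}

\title{\textbf{\Large Entropy numbers of isotropic kernels in high dimension and the ground state energy of the spherical spin glass}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-30pt}
\begin{center}
\parbox{13 cm}{{\small {\bf Abstract:} We find exact asymptotics, as $d\to\infty$, for the uniform covering numbers of the unit ball of two classes of Reproducing Kernel Hilbert Spaces (RKHS) on $\Sd$. For a polynomial kernel of fixed degree $m\geq 3$ with non-negative coefficients, the covering number is $((1+o(1))\epsilon_m/\epsilon)^{\dim \HH_K}$ at every radius $\epsilon\leq\epsilon_m/3$. The scale $\epsilon_m$ is explicit, and its constant is the ground state energy of the spherical $m$-spin glass. If the Schoenberg coefficients decay geometrically with a ratio that is small in terms of $m$, as for wide Gaussian kernels, the same constant governs the entropy at a range of fixed multiples of $\epsilon_m$. We also obtain the asymptotic volume radii of the injective and nuclear unit balls of real symmetric tensors of fixed order $m\geq3$.}}
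\end{center}

\section{Introduction}\label{intro}

Covering numbers of RKHS balls enter the error bounds of kernel methods and the theory of Gaussian processes. The data in these applications often have many coordinates, so one wants to know how the constants depend on the dimension. K\"uhn \cite{Kuhn} found the order of the entropy for the Gaussian kernel, and Steinwart and Fischer \cite{SF} tracked the dimension in the upper bound. Jord\~ao and Gonzalez \cite{JG,GJ} gave upper and lower constants, which do not match, for isotropic kernels on spheres and two-point homogeneous spaces. Their bounds concern a fixed dimension and $\epsilon\to0$. In high-dimensional kernel regression, on the other hand, the dimension grows and the entropy is a power of it. The $L^2$ entropy in this regime depends only on the eigenvalues, and is used in \cite{Lu}.

In this paper we determine the asymptotic constant for the uniform norm in the second regime, for the kernels and radii specified below. As far as we know, the published estimates in this regime lose at least a constant factor in the radius, and such a factor changes the leading term of the entropy.

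We begin with the setting. Let $\Sd\subset\R^{d+1}$ be the unit sphere and $\sigma$ its uniform probability measure. The space $H^k$ of spherical harmonics of degree $k$ has dimension $\tau_k$, and $P_k$ is the corresponding Legendre polynomial, with $P_k(1)=1$ (see \cite{morimoto}). A continuous isotropic positive definite kernel has a Schoenberg expansion
\begin{equation}\label{kernel}
K(x,y)=\sum_{k=0}^\infty a_kP_k(x\cdot y),\qquad a_k\geq0 .
\end{equation}
Let $B_K$ be the unit ball of its RKHS $\HH_K$, and let $I_K:\HH_K\to C(\Sd)$ be the embedding. The \emph{covering number} $\CC(\epsilon,I_K)$ is the least number of closed balls of radius $\epsilon$ in $C(\Sd)$ whose union contains $B_K$.

We take one kernel for each $d$, so that $a_k=a_k(d)$, and we assume that
\begin{equation}\label{family}
\lim_{d\to\infty}a_k(d)=b_k\quad\mbox{and}\quad \sup_d a_k(d)\leq A\theta^k,\qquad k=0,1,\ldots,
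\end{equation}
for some $A>0$ and $0<\theta<1$. This includes a fixed sequence $a_k=b_k$ with geometric decay, as in \cite[Theorem 1.1]{JG}. It also includes $K(x,y)=\sum_k b_k(x\cdot y)^k$, for a power series with $b_k\geq0$ and radius of convergence greater than one (see (\ref{monomial})).

For $m\geq3$, let $\zeta>0$ be the solution of $1/m=(1+\zeta)\zeta^{-2}\ln(1+\zeta)-1/\zeta$, and put
\begin{equation}\label{Em}
E_m=\frac{m+\zeta}{\sqrt{m(1+\zeta)}},\qquad \epsilon_m=E_m\sqrt{m!\,b_m}\;d^{(1-m)/2}.
\end{equation}
To three decimals, $E_3=1.657$ and $E_4=1.794$. The number $E_m$ is the ground state energy of the spherical $m$-spin glass. This means that the centered Gaussian field on $\Sd$ with covariance $(x\cdot y)^m$ has expected maximum $(E_m+o(1))\sqrt d$ (\cite[Proposition 3]{CS}; see also \cite{ABC}). This is the only result on spin glasses that we use without proof.

The first theorem concerns kernels with rapidly decreasing coefficients.

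\begin{thm}\label{thmgeo}
For every $m\geq3$ there are constants $0<c_m<1$ and $C_m>0$ with the following property. Let $K$ satisfy (\ref{kernel}) and (\ref{family}) with $b_m>0$, and put $\kappa_m=\sum_{k>m}k^3\sqrt{b_k/b_m}$. Then, for every fixed $s>0$ with $C_m\kappa_m\leq s\leq c_m$,
$$
\lim_{d\to\infty}\frac{\ln\CC(s\,\epsilon_m,I_K)}{d^m}=\frac{\ln(1/s)}{m!}.
$$
The corresponding lower bound holds for every $0<s<1$.
\end{thm}

The range of $s$ is non-empty when $\kappa_m$ is small enough, for instance for a sufficiently wide Gaussian kernel (Corollary \ref{corgauss}). At these radii the finite rank argument of \cite{JG} gives an upper bound of order at least $d^m\ln d$, and the $L^2$ determinant argument gives a lower bound which is $o(d^m)$.

The second class consists of the polynomial kernels. Here the formula holds down to arbitrarily small radii.

\begin{thm}\label{thmpol}
Let $K(x,y)=\sum_{k=0}^mb_k(x\cdot y)^k$, with fixed $m\geq3$, $b_k\geq0$ and $b_m>0$. Then
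$$
\lim_{d\to\infty}\ \sup_{0<\epsilon\leq\epsilon_m/3}\left|\frac{\epsilon}{\epsilon_m}\,\CC(\epsilon,I_K)^{1/\dim\HH_K}-1\right|=0 .
$$
\end{thm}

The proofs have three ingredients. First, a Gaussian harmonic of degree $m\geq3$ is nearly proportional to an average of zonal functions centered at its own near-maxima. This determines the volume of the uniform unit ball of $H^m$, and hence the lower bounds. Second, an arbitrary distribution on a Euclidean ball can be encoded at the Gaussian rate with an error that is exactly Gaussian. Third, a smooth perturbation of higher degree raises the maximum of this error only to second order. The last fact removes the higher degrees from the limit in Theorem \ref{thmgeo}.

We write $f\approx g$ if $f/g\to1$, and $f\asymp g$ if $f=O(g)$ and $g=O(f)$, always as $d\to\infty$. Thus $\tau_k\approx d^k/k!$. Constants $C$ do not depend on $d$, and $d$ is large in terms of all fixed parameters.

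The paper is organized as follows. Section \ref{RKHS} describes the RKHS and proves the results on Gaussian harmonics. Section \ref{estimates} contains the upper and lower estimates, with Theorem \ref{thmgeo} proved in Subsection \ref{estimates1} and Theorem \ref{thmpol} in Subsection \ref{estimates2}. Section \ref{consequences} gives consequences for Gaussian kernels and tensor norms, and Section \ref{final} comments on the assumptions.

\section{The RKHS and the maxima of Gaussian harmonics}\label{RKHS}

We fix $m\geq3$ and write $N=\tau_m$ and $\delta=(d+1)^{-1/2}$. We give $H^k$ the Euclidean norm $|p|=\sqrt{\tau_k}\,\|p\|_{L^2(\sigma)}$. The zonal function $\Phi_k(x)=P_k(x\cdot\,)$ then satisfies $\langle p,\Phi_k(x)\rangle=p(x)$, and
\begin{equation}\label{ball}
B_K=\Big\{\sum_k\sqrt{a_k}\,f_k:\ f_k\in H^k,\ \sum_k|f_k|^2\leq1\Big\}.
\end{equation}

We recall some standard facts. The coefficient of $t^{k-2j}$ in $P_k$ is $O(d^{-j})$, so
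\begin{equation}\label{legendre}
|P_k(t)|\leq C(|t|+\delta)^k,\qquad |P_k'(t)|\leq C(|t|+\delta)^{k-1}.
\end{equation}
In the other direction,
\begin{equation}\label{monomial}
t^k=\sum_{0\leq j\leq k/2}c_{k,j}P_{k-2j}(t),\qquad 0<c_{k,j}\asymp d^{-j},\qquad\sum_jc_{k,j}=1 .
\end{equation}

Let $\nabla$ be the spherical gradient and $\dist$ the geodesic distance. Let $\|V\|_{C^2}$ be the least common bound for $|V|$, $|V'|$ and $|V''|$ along great circles of unit speed. If $p$ is a polynomial of degree at most $k$, with $k\geq1$, Bernstein's inequality and the Poincar\'e inequality on $\Sd$ give
\begin{equation}\label{bernstein}
|\nabla p|\leq k\|p\|_\infty,\quad \|p\|_{C^2}\leq k^2\|p\|_\infty,\quad \Big\|p-\int p\,d\sigma\Big\|_{L^2(\sigma)}\leq \frac{k}{\sqrt d}\|p\|_\infty .
\end{equation}
Taking a $1/(2k)$-net of $\Sd$, we see that a standard Gaussian vector $g_k$ of $H^k$ satisfies
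\begin{equation}\label{crude}
\E\|g_k\|_\infty\leq Ck\sqrt d,\qquad k\geq 1,
\end{equation}
with an absolute constant. The field with covariance $(x\cdot y)^m$ is $\sum_j\sqrt{c_{m,j}}\,g_{m-2j}$, with independent terms. Hence (\ref{monomial}), (\ref{crude}) and Gaussian concentration show that $g=g_m$ satisfies
\begin{equation}\label{gs}
\E\max g\approx\E\|g\|_\infty\approx E_m\sqrt d,\qquad \mathrm{Var}\,\|g\|_\infty\leq1 .
\end{equation}

Fix $\beta_0\geq2$, and put $\beta=\beta_0\sqrt d$ and $F(g)=\beta^{-1}\ln\int e^{\beta g}d\sigma$. The \emph{Gibbs measure} of $g$ is the probability measure proportional to $e^{\beta g}\sigma$. We denote by $[\Theta]=[\Theta]_g$ the mean of $\Theta(x_1,x_2,\ldots)$ over independent samples from it. Jensen's inequality gives $F(g)\leq[g]_g\leq\max g$. Integrating over the cap of radius $1/\beta_0$ around a maximum and using (\ref{bernstein}), we get
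\begin{equation}\label{free}
\E F(g)\geq\Big(E_m-C\frac{\ln\beta_0}{\beta_0}\Big)\sqrt d,
\end{equation}
where $C$ depends only on $m$.

For $0<\rho<1$ put $\bar\rho=\sqrt{1-\rho^2}$, and let $T_\rho U(g)=\E_{g'}U(\rho g+\bar\rho g')$ be the Ornstein--Uhlenbeck operator. Take independent copies $g',g''$ of $g$. Given these, sample $\mathbf x=(x_i)$ from the Gibbs measure of $\rho g+\bar\rho g'$ and, independently, $\mathbf y=(y_j)$ from that of $\rho g+\bar\rho g''$. For $\Theta$ with values in a Euclidean space,
\begin{equation}\label{replica}
\E\,|T_\rho[\Theta]|^2=\E\,\langle\Theta(\mathbf x),\Theta(\mathbf y)\rangle .
\end{equation}
Tensor products carry the Hilbert--Schmidt norm. If $\Theta$ depends on $r$ points, the Jacobian of $g\mapsto T_\rho[\Theta]$ is
\begin{equation}\label{jacobian}
\rho\beta\,T_\rho\Big[\Theta\otimes\Big(\sum_{i\leq r}\Phi_m(x_i)-r\Phi_m(x_{r+1})\Big)\Big].
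\end{equation}
All the \emph{overlaps} $R_{ij}=x_i\cdot y_j$ have the law of $R=R_{11}$. We put $S=|R|+\delta$.

For $e\in\Sd$ let $x^e=x-2(e\cdot x)e$. The same superscript denotes the action of this reflection on harmonics and on their tensor products. We write $\Delta_e\Theta(\mathbf x)=\Theta(\mathbf x)-\Theta(\mathbf x^e)$.

\begin{lem}\label{reflection}
If $\Theta$ is a continuous function of $r\leq2$ points, then, with an absolute constant $C$,
$$
\E|T_\rho[\Delta_e\Theta]|^2\leq C\rho^2\beta^2\sum_{i,j\leq r+1}\E\,\big|\langle\Delta_e\Theta(\mathbf x),\Delta_e\Theta(\mathbf y)\rangle\big|\,\big|P_m(x_i\cdot y_j)-P_m(x_i\cdot y_j^e)\big| .
$$
\end{lem}

\pf Let $\Pi g=(g-g^e)/2$. The function $T_\rho[\Delta_e\Theta]$ changes sign when $g$ is replaced by $g^e$, so its conditional mean given $g-\Pi g$ is zero. Apply the Gaussian Poincar\'e inequality in the variable $\Pi g$. The claim follows from (\ref{jacobian}) and (\ref{replica}), because $2\langle\Pi\Phi_m(x),\Pi\Phi_m(y)\rangle=P_m(x\cdot y)-P_m(x\cdot y^e)$. \eop

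\medskip
We will average over a uniform $e$. We have $x\cdot y^e=R-2\chi$, where $R=x\cdot y$ and $\chi=(e\cdot x)(e\cdot y)$. Moreover $\E_e\chi=\delta^2R$, $\E_e\chi^2\leq3\delta^4$ and $\E_e|\chi|^q\leq C_q\delta^{2q}$. By (\ref{legendre}), for fixed $k\geq1$,
\begin{equation}\label{diff}
\|P_k(R)-P_k(R-2\chi)\|_{L^4(e)}\leq C\delta^2S^{k-1},\qquad\|P_k(R-2\chi)\|_{L^4(e)}\leq CS^k .
\end{equation}

The convergence $R\to0$ is known as disorder chaos (\cite{Chatterjee,CS,Eldan}). We need the optimal rate. The interpolation in $\rho$ used below is an idea from \cite{Chatterjee,Eldan}.

\begin{prop}\label{overlap}
For fixed $\beta_0$, $0<\rho<1$ and $p\geq1$, we have $\E S^p=O(\delta^p)$.
\end{prop}

\pf We may assume that $p$ is an even integer. For $\Theta=x_1^{\otimes p}$ we have $\langle\Delta_e\Theta(\mathbf x),\Delta_e\Theta(\mathbf y)\rangle=2U$, where $U=R^p-(R-2\chi)^p$. The binomial formula gives $\|U-2p\chi R^{p-1}\|_{L^2(e)}\leq C_p\delta^4S^{p-2}$. Therefore, for $d$ large in terms of $p$,
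$$
\E_eU\geq2p\,\delta^2R^p-C_p\delta^4S^{p-2},\qquad\|U\|_{L^2(e)}\leq4p\,\delta^2S^{p-1}.
$$
Average Lemma \ref{reflection} over $e$. Use (\ref{replica}) on the left, and (\ref{diff}) and H\"older's inequality on the right. After division by $p\delta^2$ we get
$$
\E R^p\leq C_p\delta^2\,\E S^{p-2}+C\rho^2\beta_0^2\,\E S^{p+m-2},
$$
where $C$ depends only on $m$. Now $m\geq3$, $S\leq2$ and $S^p\leq2R^p+C_p\delta^p$. Young's inequality then gives
\begin{equation}\label{selfimprove}
\E S^p\leq C_p\delta^p+C_*\rho^2\,\E S^{p+1},
\end{equation}
with a constant $C_*\geq1$ that depends on neither $p$ nor $\rho$. This proves the claim for $\rho\leq\rho_0=(4C_*)^{-1/2}$.

Otherwise $\rho=\rho_0^\alpha$ with $0<\alpha<1$. Let $q$ be even. By (\ref{replica}) and the Hermite expansion of $[x_1^{\otimes q}]$, we have $\E R^q=\sum_jw_j\rho^{2j}$, where the $w_j\geq0$ do not depend on $\rho$ and $\sum_jw_j\leq1$. By H\"older's inequality,
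$$
\E R^q\leq\Big(\sum_jw_j\rho_0^{2j}\Big)^\alpha=O(\delta^{\alpha q}).
$$
Taking $q\geq p/\alpha$, we obtain $\mathbb P(S>1/(2C_*))=O(\delta^p)$. The last term of (\ref{selfimprove}) is thus at most $\frac12\E S^p+O(\delta^p)$, and the claim follows. \eop

\medskip
For $l\geq1$ let $v_l(g)=T_\rho[\Phi_l(x_1)]\in H^l$, so that $T_\rho[p]=\langle p,v_l\rangle$ for $p\in H^l$. Put $\lambda=\rho\,\E[g]_g/N$. For large $\beta_0$ we have $\E|\lambda g|^2\asymp d^{1-m}$, so the next result says that $v_m$ is almost linear.

\begin{prop}\label{linear}
For fixed $\beta_0$, $0<\rho<1$ and $l\geq1$ with $l\neq m$,
$$
\E|v_m-\lambda g|^2=O(d^{2-3m/2}),\qquad \E|v_l|^2=O(d^{2-m-l/2}).
$$
\end{prop}

\pf We treat all $l\geq1$ together. The Jacobian of $v_l$ is
$$
J=\rho\beta\,T_\rho[\Theta]\in H^l\otimes H^m,\qquad\Theta=\Phi_l(x_1)\otimes(\Phi_m(x_1)-\Phi_m(x_2)).
$$
Write $J=J_0+J_1$, where $J_0$ is the projection of $J$ onto the $SO(d+1)$-invariant tensors. By Schur's lemma, $J_0=0$ if $l\neq m$, and $J_0=N^{-1}(\tr J)\,\mathrm{Id}$ if $l=m$. In the latter case Gaussian integration by parts gives $\E\,\tr J=\lambda N$. Also $\E v_l=0$, by rotation invariance. By the Gaussian Poincar\'e inequality, it suffices to prove that
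\begin{equation}\label{twoclaims}
\E|J_1|^2=O(d^{2-m-l/2})\quad\mbox{and, if $l=m$,}\quad\mathrm{Var}(\tr J)=O(d^{2-m/2}).
\end{equation}

If $l=m$, then $\tr J=\rho\beta\,T_\rho[1-P_m(x_1\cdot x_2)]$. The Poincar\'e inequality, (\ref{jacobian}) and (\ref{replica}) bound its variance by $C\beta^4\E|P_m(R)|$. This is $O(d^{2-m/2})$ by (\ref{legendre}) and Proposition \ref{overlap}.

Next, every tensor $J\in H^l\otimes H^m$ satisfies
\begin{equation}\label{gap}
|J_1|^2\leq Cd\;\E_e|J-J^e|^2 .
\end{equation}
To see this, let $\mathcal L$ generate the rotations in a uniformly random plane of $\R^{d+1}$. The Casimir operator, which is minus the sum of the squares of the $\binom{d+1}2$ coordinate generators, is at least $d$ on each non-trivial irreducible representation of $SO(d+1)$. Hence $\E|\mathcal LJ|^2\geq2\delta^2|J_1|^2$. The eigenvalues of $\mathcal L$ are imaginary with modulus at most $l+m$, so the rotation $O=\exp(\mathcal L/(l+m))$ satisfies $|\mathcal LJ|\leq2(l+m)|J-OJ|$. Finally, $O$ is a product of two reflections whose normals $e,e'$ can each be taken uniformly distributed, and $|J-OJ|\leq|J-J^e|+|J-J^{e'}|$. This proves (\ref{gap}).

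In our case $J-J^e=\rho\beta\,T_\rho[\Delta_e\Theta]$. The inner product $\langle\Theta(\mathbf x),\Theta(\mathbf y)\rangle$ is a signed sum of four terms $P_l(R_{11})P_m(R_{ij})$, and
$$
\langle\Delta_e\Theta(\mathbf x),\Delta_e\Theta(\mathbf y)\rangle=2\langle\Theta(\mathbf x),\Theta(\mathbf y)\rangle-2\langle\Theta(\mathbf x),\Theta(\mathbf y^e)\rangle .
$$
By (\ref{diff}), this has $L^2(e)$ norm at most $C\delta^2S_*^{l+m-1}$, where $S_*=\delta+\max_{i,j\leq3}|R_{ij}|$. Now (\ref{gap}), Lemma \ref{reflection}, (\ref{diff}) and Proposition \ref{overlap} give
$$
\E|J_1|^2\leq Cd\,\beta^4\delta^4\,\E S_*^{l+2m-2}=O(d^{2-m-l/2}),
$$
which completes (\ref{twoclaims}). \eop

\medskip
The last result of this section is needed only for kernels that are not polynomials. It is important that the perturbation $h$ may depend on $G$ in any way.

\begin{prop}\label{perturb}
There are $0<c_0\leq1/2$ and $C_0>0$, depending only on $m$, with the following property. Fix $0<\rho\leq c_0$, $L>m$ and $\Lambda,\eta>0$. Let $G$ and $g$ be standard Gaussian vectors of $H^m$, and let $h=\sum_{m<k\leq L}h_k$ be random, with $h_k\in H^k$. Assume that $g$ is independent of $(G,h)$ and that
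$$
\sum_kk^2\|h_k\|_\infty\leq c_0\sqrt d,\qquad|h_k|^2\leq\Lambda N .
$$
Then, with probability tending to one uniformly in the joint law of $(G,h)$,
$$
\|\rho G+\bar\rho g+h\|_\infty\leq\Big(E_m+C_0\frac{|h_{m+1}|^2}{N}+\eta\Big)\sqrt d .
$$
\end{prop}

\pf Put $\Gamma(V)=\E_g\max(\bar\rho g+V)$. By symmetry and Gaussian concentration in $g$, it suffices to prove the bound for $\Gamma(\rho G+h)$.

\smallskip\noindent\emph{Step 1: a majorant of $\Gamma$ that is tight at $\rho G$.} We use the one-step case of Guerra's bound \cite{Guerra}, in a form that follows from Slepian's lemma (compare \cite{Stojnic}). Let $\mu=P_m'(1)=m(m+d-1)/d$. Since $|P_m'|\leq\mu$ on $[-1,1]$, we have $P_m(t)+\mu-1\geq\mu t$, with equality at $t=1$. Let $g_0\in\R$ and $w\in\R^{d+1}$ be further independent standard Gaussians. Slepian's lemma (\cite[Section 3.3]{LT}) compares $g(x)+\sqrt{\mu-1}\,g_0$ with $\sqrt\mu\,w\cdot x$ and gives, for continuous $V$ and $y,b>0$,
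\begin{equation}\label{slepian}
\E e^{y\max(bg+V)}\leq e^{-y^2b^2(\mu-1)/2}\,\E e^{y\max_x(b\sqrt\mu\,w\cdot x+V(x))}.
\end{equation}
Take $y=y_0\sqrt d$ with $y_0=\zeta/\sqrt{m(1+\zeta)}$. Put $a=\bar\rho\sqrt\mu\geq1$ and
$$
M_V(w)=\max_x\,(a\,w\cdot x+V(x)),\qquad\Psi(V)=\frac1y\ln\E e^{yM_V(w)}-\frac y2\bar\rho^2(\mu-1).
$$
Jensen's inequality and (\ref{slepian}) give $\Gamma\leq\Psi$. Applied again, this time to $G$, they give
$$
\E\Psi(\rho G)\leq\frac1y\ln\E e^{y\sqrt\mu|w|}-\frac y2(\mu-1).
$$
By Laplace's method,
\begin{equation}\label{laplace}
d^{-1}\ln\E e^{b\sqrt d|w|}\longrightarrow\max_{r>0}\big(br-(r^2-1)/2+\ln r\big).
\end{equation}
For $b=y_0\sqrt m$ the maximum is at $r^2=1+\zeta$, and the equation for $\zeta$ reads $\ln(1+\zeta)-\zeta=-y_0^2(m-1)$. As $\sqrt{m(1+\zeta)}-y_0(m-1)=E_m$, we conclude that
\begin{equation}\label{tight}
\E\Psi(\rho G)\leq(E_m+o(1))\sqrt d .
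\end{equation}

\smallskip\noindent\emph{Step 2: a second order bound for $\Psi$.} In this step all constants depend only on $m$. We claim that there is $c>0$ such that, for each smooth $V$ with $\|V\|_{C^2}\leq c\sqrt d$, there is a probability measure $\nu$ on $\Sd$ with Poincar\'e constant at most $C/d$ and
\begin{equation}\label{second}
\Psi(V+\phi)\leq\Psi(V)+\int\phi\,d\nu+\frac C{\sqrt d}\int|\nabla\phi|^2d\nu+1\qquad\mbox{if }\|\phi\|_{C^2}\leq c\sqrt d .
\end{equation}

The limit in (\ref{laplace}) is strictly greater than $b$. So, for small $c$, the set $\Omega=\{|w|\geq\sqrt d\}$ carries at least half of $\E e^{yM_{V+\phi}}$. Let $w\in\Omega$ and let $x$ attain $M_V(w)$. Then $\omega:=a\,w\cdot x\geq|w|/2$ and $aw=\omega x-\nabla V(x)$. If $\dist(x,x')=t$, Taylor's formula gives, for small $c$,
\begin{equation}\label{growth}
a\,w\cdot x'+V(x')-M_V(w)\leq-\omega(1-\cos t)+c\sqrt d\,\Big(t-\sin t+\frac{t^2}2\Big)\leq-\frac{\sqrt d}{20}\,t^2 .
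\end{equation}
Thus $x=x(w)$ is unique. By the implicit function theorem it is smooth, with derivative $a(\omega-\nabla^2V(x))^{-1}$ composed with the projection onto $x^\perp$. The gradient of $M_V$ is $a\,x(w)$, and $|x(w)-w/|w||\leq Cc\sqrt d/|w|$. It follows that $Q(w)=M_V(w)-a|w|$ has gradient at most $Cc\sqrt d/|w|$ and Hessian of operator norm at most $Cc\sqrt d/|w|^2$.

Write $w=ru/\sqrt d$, where $(r,u)$ ranges over the Riemannian product $[\sqrt d,\infty)\times\sqrt d\,\Sd$. Along a geodesic of unit speed we have $|\dot w|\leq r/\sqrt d$ and $|\ddot w|\leq2r/d$. Hence $y|\ddot Q|\leq Cc$ and $|\dot x|\leq C/\sqrt d$. In these coordinates, the Gaussian measure restricted to $\Omega$ and tilted by $e^{yM_V}$ has density proportional to
$$
\exp\big(-r^2/2+d\ln r+yar+yQ\big).
$$
For small $c$ its Bakry--\'Emery curvature is at least $1-1/d-Cc\geq1/2$, and the boundary is totally geodesic. So it satisfies a logarithmic Sobolev inequality with an absolute constant (\cite{BGL,Wang}). Let $\nu$ be its image under $x(w)$. Then $\nu$ has logarithmic Sobolev constant, and hence Poincar\'e constant, at most $C/d$. By the infimum-convolution inequality of \cite{BoGL}, there is $0<c'\leq1/20$, independent of $c$, such that
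\begin{equation}\label{infconv}
\psi(x')\leq\psi_1(x)+c'\sqrt d\,\dist(x,x')^2\ \mbox{ for all }x,x'\quad\Longrightarrow\quad\frac1y\ln\int e^{y\psi}d\nu\leq\int\psi_1\,d\nu .
\end{equation}

Let $\psi(x')=\max_{x''}(\phi(x'')-c'\sqrt d\,\dist(x',x'')^2)$. By (\ref{growth}), $M_{V+\phi}(w)\leq M_V(w)+\psi(x(w))$ on $\Omega$. Therefore $\Psi(V+\phi)-\Psi(V)\leq y^{-1}\ln(2\int e^{y\psi}d\nu)$. If $c\leq c'/2$, Taylor's formula gives
$$
\phi(x'')\leq\psi_1(x)+\frac{c'}2\sqrt d\,\dist(x,x'')^2,\qquad\psi_1=\phi+\frac{|\nabla\phi|^2}{c'\sqrt d}.
$$
By the triangle inequality the hypothesis of (\ref{infconv}) holds, and (\ref{second}) follows.

\smallskip\noindent\emph{Step 3: the means of $\nu$.} Choose $c_0$ with $c_0m^2(E_m+1)\leq c$. By (\ref{bernstein}) and (\ref{gs}), Step 2 applies to $V=\rho G$ with probability tending to one. Fix $0<\alpha\leq c$. We have $\Psi(V)\geq\Gamma(V)\geq T_\rho F(G)$. By (\ref{free}), (\ref{tight}), Markov's inequality and concentration of the $1$-Lipschitz function $T_\rho F$, we can fix $\beta_0$ so large that
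\begin{equation}\label{event}
\Psi(V)\leq T_\rho F(G)+\alpha^2\sqrt d\leq(E_m+2\alpha^2)\sqrt d
\end{equation}
with probability at least $1-\alpha$. We work on the intersection of these two events.

Let $0\neq p\in H^l$, $l\geq1$, and $\phi=\pm\alpha\sqrt d\,p/(l^2\|p\|_\infty)$. Since $\max(z+\phi)\geq F(z)+[\phi]_z$ for all $z\in H^m$, we have
$$
T_\rho F(G)+T_\rho[\phi](G)\leq\Gamma(V+\phi)\leq\Psi(V+\phi).
$$
Combining this with (\ref{second}) and (\ref{event}), for both signs, we obtain
\begin{equation}\label{means}
\Big|\int p\,d\nu\Big|\leq|p|\,|v_l(G)|+Cl^2\alpha\|p\|_\infty\qquad\mbox{for all }p\in H^l .
\end{equation}

\smallskip\noindent\emph{Step 4: conclusion.} We apply (\ref{second}) with $\phi=h$. In this step $O(\cdot)$ and $o(\cdot)$ are meant in probability, with random bounds that depend only on $G$. By (\ref{means}) and Proposition \ref{linear}, and since $k\geq4$,
\begin{equation}\label{firstorder}
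\Big|\int h_k\,d\nu\Big|\leq O(d^{1-k/4})+C\alpha\sqrt d=o(\sqrt d)+C\alpha\sqrt d .
\end{equation}

For the gradient term, write $h_k(x)=\langle A_k,x^{\otimes k}\rangle$, with $A_k$ symmetric and traceless. The ratio $|A_k|/|h_k|$ depends only on $k$ and $d$, and tends to one. Let $\partial^ih_k$ be the tensor of Euclidean derivatives of order $i$. Iterating the Poincar\'e inequality entry by entry, we get
\begin{equation}\label{iterate}
\int|\nabla h_k|^2d\nu\leq C_k\sum_{i=1}^kd^{1-i}\Big|\int\partial^ih_k\,d\nu\Big|^2 .
\end{equation}
The norm on the right equals $\int p\,d\nu$, where $p\in H^l$, $l=k-i$, is the contraction of $\partial^ih_k$ with some unit tensor. Clearly $|p|\leq C_k|h_k|$. An $i$-linear form of norm one on $\R^{d+1}$ has Hilbert--Schmidt norm at most $(d+1)^{(i-1)/2}$. Hence, by polarization, $\|p\|_\infty\leq C_kd^{(i-1)/2}\|h_k\|_\infty\leq C_kd^{i/2}$.

The term $i=k$ of (\ref{iterate}) is $O(d^{1-k+m})=O(1)$. By (\ref{means}), each other term is at most
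$$
C_kd^{1-i}|h_k|^2|v_l|^2+C_k\alpha^2d .
$$
We estimate the first summand by Proposition \ref{linear}. If $l\neq m$, it is $O(d^{3-i-l/2})=o(d)$, because $i\geq1$ and $i+l\geq4$. If $l=m$, then $|v_m|^2\leq2E_m^2d/N$ with probability tending to one. In that case the summand is $O(1)$ for $i\geq2$. For $i=1$ it is at most $Cd|h_{m+1}|^2/N$, with $C$ depending only on $m$. Separating $h_{m+1}$ from the other components, we find
$$
\int|\nabla h|^2d\nu\leq Cd\,|h_{m+1}|^2/N+C_L\alpha^2d+o(d).
$$
Together with (\ref{second}), (\ref{event}) and (\ref{firstorder}), this gives
$$
\Gamma(\rho G+h)\leq\big(E_m+C_0|h_{m+1}|^2/N+C_L\alpha\big)\sqrt d
$$
with probability at least $1-\alpha-o(1)$. Since $\alpha$ can be arbitrarily small, the proof is complete. \eop

\section{Estimates for the covering numbers}\label{estimates}

We list the general facts that we need. Let $\|\cdot\|$ be a norm on $\R^n$, with unit ball $U$ and dual norm $\|\cdot\|_*$. Let $B$ be the Euclidean unit ball, $g$ a standard Gaussian vector, and $\vr(U)=(\vol\,U/\vol\,B)^{1/n}$.
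\begin{enumerate}
\item[c1.] $U$ is covered by at most $(1+2/\epsilon)^n$ translates of $\epsilon U$. Covers of two sets give a cover of their sum, for which the radii add and the cardinalities multiply.
\item[c2.] (Dual Sudakov inequality, \cite[Section 3.3]{LT}.) The ball $rB$ splits into at most $\exp(Cr^2(\E\|g\|)^2/\epsilon^2)$ sets of $\|\cdot\|$-diameter at most $\epsilon$, with an absolute $C$. This also holds for seminorms.
\item[c3.] (Jensen's and Urysohn's inequalities, \cite{Pisier}.) $\E|g|/\E\|g\|\leq\vr(U)\leq\E\|g\|_*/\E|g|$.
\item[c4.] (Rogers and Zong \cite{RZ}.) For $n\geq3$, a convex body $U'$ is covered by at most $7n\ln n\cdot\vol(U'+U)/\vol\,U$ translates of $U$.
\end{enumerate}

These facts do not give the exact upper bound when $\epsilon/\epsilon_m$ is fixed. For that we correct Shannon's Gaussian test channel by an optimal coupling. We write $I$ for mutual information, $\KL$ for relative entropy and $W_2$ for the quadratic Wasserstein distance between laws. We use Talagrand's inequality \cite{Talagrand}, which states that $W_2(X,g)^2\leq2\KL(X\|g)$.

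\begin{lem}\label{coding}
Let $f$ be a bounded random vector in $\R^n$ and $0<D\leq1/5$. There are standard Gaussian vectors $G$ and $g$, with $g$ independent of $(f,G)$, such that $z=\sqrt D\,(\sqrt{2D}\,G+\sqrt{1-2D}\,g)$ satisfies
$$
I(f;f-z)\leq\frac n2\ln\frac1D+\frac{\E|f|^2-n}2 .
$$
\end{lem}

\pf Let $Y=(f+g')/\sqrt2$, with $g'$ standard Gaussian and independent of $f$. Couple $Y$ optimally with a standard Gaussian $G$, and put $\omega^2=\E|Y-G|^2$. Take $g$ independent of all these vectors. Put $X=f-z$, and let $X_0=X-\sqrt2D(Y-G)$ be the same expression with $Y$ in place of $G$.

Let $Q_f$ and $Q_f^0$ be the laws of $X$ and $X_0$ given $f$. Given $(f,Y,G)$, both vectors are Gaussian with covariance $D(1-2D)\mathrm{Id}$. The joint convexity of $\KL$ therefore gives
$$
\E\,\KL(Q_f\|Q^0_f)\leq\frac{D\omega^2}{1-2D}.
$$
The law $Q_f^0$ is Gaussian with mean $(1-D)f$ and covariance $D(1-D)\mathrm{Id}$. Its density at $x$ with respect to the law of $\sqrt{1-D}\,g$ is $D^{-n/2}\exp(|f|^2/2-|f-x|^2/(2D))$. Since $\E|f-X|^2=Dn$, we get
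\begin{equation}\label{info}
I(f;X)+\KL(X\|\sqrt{1-D}\,g)\leq\frac n2\ln\frac1D+\frac{\E|f|^2-n}2+\frac{D\omega^2}{1-2D}.
\end{equation}

It remains to absorb the last term. Put $r=(2(1-D))^{-1/2}<1$. The vector $Y$ has the law of $rX_0/\sqrt{1-D}+\sqrt{1-r^2}\,g''$, with an independent standard Gaussian $g''$. Hence $\omega\leq r\,W_2(X_0/\sqrt{1-D},g)$, and the triangle inequality gives
$$
W_2\Big(\frac X{\sqrt{1-D}},g\Big)\geq\frac\omega r-\frac{\sqrt2D\omega}{\sqrt{1-D}}=\frac{\sqrt2(1-2D)}{\sqrt{1-D}}\,\omega .
$$
By Talagrand's inequality, the relative entropy in (\ref{info}) is at least $(1-2D)^2\omega^2/(1-D)$. This is enough, because $(1-2D)^3\geq D(1-D)$ for $D\leq1/5$. \eop

\subsection{Proof of Theorem \ref{thmgeo}}\label{estimates1}

The theorem follows from the upper estimate in Proposition \ref{upper} and the lower estimate in Proposition \ref{lower}.

\begin{prop}\label{upper}
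There are $0<c_m\leq1/3$ and $C_m>0$, depending only on $m$, such that the following holds. Let $K$ satisfy (\ref{kernel}) and (\ref{family}) with $b_m>0$, and fix $s>0$. Assume that $C_m\kappa_m\leq s\leq c_m$, or else that $s\leq1/3$ and $a_k=0$ for all $k>m$. Then
$$
\limsup_{d\to\infty}N^{-1}\ln\CC(s\,\epsilon_m,I_K)\leq\ln(1/s).
$$
\end{prop}

\pf Dividing $K$ by $a_m$, we may assume that $a_m=1$, so that $\epsilon_m\approx E_m\sqrt{d/N}$. Fix $0<\eta<1$. We will cover $\sqrt NB_K$ by $\exp(N\ln(1/s)+C\eta N)$ balls of radius $(s+C\eta)E_m\sqrt d$, with an absolute $C$. In the first case we will use only $C_m\kappa_m/2\leq s\leq c_m$. The proposition follows by applying this with a slightly smaller $s$ and letting $\eta\to0$.

We take $c_m=\min(c_0/2,1/3)$. By (\ref{family}) and dominated convergence, $\kappa:=\sum_{k>m}k^3\sqrt{a_k}\leq3s/C_m$ for large $d$. By (\ref{ball}), the functions to be covered are $\sum_k\sqrt{a_k}f_k$ with $\sum_k|f_k|^2\leq N$.

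\smallskip\noindent\emph{Low and very high degrees.} By c1, the components of degree less than $m$ are covered at radius $\eta\sqrt d$ by $\exp(O(d^{m-1}\ln d))$ balls. By c2 and (\ref{crude}), applied to a sufficiently long truncation, the components of degree greater than $L$ are covered at the same radius by
$$
\exp\Big(CN\eta^{-2}\Big(\sum_{k>L}k\sqrt{a_k}\Big)^2\Big)\leq e^{\eta N}
$$
balls, if $L$ is fixed and large. It remains to cover the functions $f_m+\sum_{m<k\leq L}\sqrt{a_k}f_k$.

\smallskip\noindent\emph{Cells.} Split these functions into classes, one for each $t\in\{0,\eta,2\eta,\ldots\}\cap[0,1]$, by the condition
$$
tN\leq\sum_{m<k\leq L}|f_k|^2<(t+\eta)N .
$$
Fix $t$, and put $D=s^2e^{-t/2}\geq s^2/2$. Apply c2 to the seminorm $\sum_{m<k\leq L}k^2\sqrt{a_k}\|f_k\|_\infty$, whose Gaussian mean is at most $C\kappa\sqrt d$. This splits the class into cells of diameter at most $c_0\sqrt{Dd}$ in that seminorm. If $C_m$ is large, the number of cells is at most
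\begin{equation}\label{cells}
\exp\big(C(t+\eta)N\kappa^2/(c_0s)^2\big)\leq e^{(t+\eta)N/8}.
\end{equation}
Fix a cell and an element $(f_k^0)$ of it. For any element $(f_k)$ of the cell, put $h_k=\sqrt{a_k/D}\,(f_k-f_k^0)$ and $h=\sum_{m<k\leq L}h_k$. Then $h$ satisfies the hypotheses of Proposition \ref{perturb}, with a fixed $\Lambda$. If $C_m$ is large, we also have
$$
C_0|h_{m+1}|^2/N\leq8C_0(t+\eta)\kappa^2/s^2\leq(t+\eta)/4 .
$$

\smallskip\noindent\emph{Covering a cell.} We pass from information to covers as in \cite{MP}. Let $f$ be a random element of the cell, with any finitely supported law. Apply Lemma \ref{coding} to $f_m$, drawing $(G,g)$ conditionally independently of $f$ given $f_m$. Consider the random center
$$
X=f_m-z+\sum_{m<k\leq L}\sqrt{a_k}f_k^0 .
$$
Since $|f_m|^2\leq(1-t)N$,
$$
I(f;X)\leq\frac N2\ln\frac1D-\frac{tN}2=N\ln\frac1s-\frac{tN}4 .
$$
Moreover $f-X=\sqrt D\,(\rho G+\bar\rho g+h)$, with $\rho=\sqrt{2D}\leq c_0$. By Proposition \ref{perturb} and $E_m\geq1$, with probability $1-o(1)$ we have
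\begin{equation}\label{close}
\|f-X\|_\infty\leq se^{-t/4}(1+t/4+2\eta)E_m\sqrt d\leq(s+2\eta)E_m\sqrt d=:r .
\end{equation}
If $a_k=0$ for all $k>m$, we take a single cell, with $t=0$ and $h=0$. Then (\ref{close}) follows from (\ref{gs}), and we need only $D=s^2\leq1/5$.

Let $q$ be the largest probability that the law of $f$ gives to a ball of radius $r$. The event $\|f-X\|_\infty\leq r$ has probability at most $q$ when $f$ and $X$ are drawn independently. The data processing inequality gives $I(f;X)\geq(1-o(1))\ln(1/q)-\ln2$. Hence
$$
q\geq q_0:=\exp\big(-N\ln(1/s)+tN/4-o(N)\big),
$$
uniformly in the cell and in the law of $f$.

By c1 the cell has a finite subset $\mathcal N$ that is $1$-dense in the uniform norm, with $\ln|\mathcal N|$ at most a power of $d$. We have just shown that every non-empty subset of $\mathcal N$ has a fraction at least $q_0$ of its points in a single ball of radius $r$. Removing such balls one at a time, we cover $\mathcal N$ by $1+q_0^{-1}\ln|\mathcal N|$ balls. The balls of radius $r+1$ with the same centers cover the cell.

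Multiplying by (\ref{cells}), the whole class is covered by
$$
\exp\big(N\ln(1/s)-tN/8+\eta N/8+o(N)\big)
$$
balls. We sum over the finitely many $t$ and use c1 to restore the other degrees. \eop

\medskip
We state the lower estimate in a form that serves both theorems.

\begin{prop}\label{lower}
Let $K(x,y)=\sum_{l\leq m}a_lP_l(x\cdot y)$ with $a_m=1$. Assume that each non-zero $a_l$ is at least $c\,d^{-(m-l)/2}$, for a fixed $c>0$. Let $U=\{h\in\HH_K:\|h\|_\infty\leq1\}$, and let $g_K$ be a standard Gaussian vector of $\HH_K$. Then
\begin{equation}\label{width}
\E\sup_{h\in U}\langle g_K,h\rangle_K\leq(1+o(1))\frac N{E_m\sqrt d},
\end{equation}
and, uniformly in $\epsilon>0$,
$$
\CC(\epsilon,I_K)^{1/\dim\HH_K}\geq(1-o(1))\,\frac{E_m\sqrt{d/N}}{\epsilon}.
$$
\end{prop}

\pf Let $h=\sum_lh_l\in U$, with $h_l\in H^l$. Then $|h_0|\leq1$, and (\ref{bernstein}) gives $|h_l|\leq Cd^{(l-1)/2}$ for $l\geq1$. We have $\langle g_K,h\rangle_K=\sum_{a_l\neq0}a_l^{-1/2}\langle g_l,h_l\rangle$, with standard Gaussians $g_l\in H^l$. A term with $l<m$ contributes $O(d^{l+(m-l)/4})=o(N/\sqrt d)$ to the left side of (\ref{width}).

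Now let $g=g_m$. The numbers $T_\rho[h](\pm g)=h_0+\sum_{l\geq1}\langle h_l,v_l(\pm g)\rangle$ lie in $[-1,1]$. Subtracting one from the other and using Proposition \ref{linear}, we get
$$
\lambda\,\E\sup_{h\in U}\langle g,h_m\rangle\leq1+C\sum_{l=1}^md^{(l-1)/2}\,d^{1-m/2-l/4}=1+O(d^{1/2-m/4}).
$$
Since $\lambda\geq\rho\,\E F/N$, inequality (\ref{width}) follows from (\ref{free}). Here we let $d\to\infty$ first, and then $\beta_0\to\infty$ and $\rho\to1$.

As $\dim\HH_K\approx N$, property c3 gives $\vr(U)\leq(1+o(1))\sqrt{N/d}/E_m$. Let $Z$ be the intersection of $\HH_K$ with a ball of radius $\epsilon$ in $C(\Sd)$. Then $(Z-Z)/2\subset\epsilon U$, so $\vol\,Z\leq\vol(\epsilon U)$ by the Brunn--Minkowski inequality. Comparing with the volume of $B_K$ finishes the proof. \eop

\medskip
For $K$ as in Theorem \ref{thmgeo}, the ball $B_K$ contains $\sqrt{a_m}$ times the unit ball of $H^m$. Proposition \ref{lower}, applied to the kernel $P_m$, gives $\ln\CC(s\epsilon_m,I_K)\geq N(\ln(1/s)-o(1))$ for every $0<s<1$. Since $N\approx d^m/m!$, Theorem \ref{thmgeo} is proved. \eop

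\subsection{Proof of Theorem \ref{thmpol}}\label{estimates2}

We again divide $K$ by $a_m$, which tends to $b_m$. By (\ref{monomial}) the kernel satisfies the hypothesis of Proposition \ref{lower}, which gives the lower bound for all $\epsilon$.

For the upper bound write $\epsilon=s\epsilon_m$ and fix $0<\eta<1/3$. Proposition \ref{upper} gives the bound for each fixed $s\leq1/3$. Since covering numbers are monotone in the radius, it holds uniformly for $\eta\leq s\leq1/3$.

For $s<\eta$, consider
$$
U=\{p\in H^m:\ \|p\|_\infty\leq E_m\sqrt d,\ |p|\leq2\sqrt N\}.
$$
By (\ref{gs}), the norm with unit ball $U$ has Gaussian mean $1+o(1)$. So c3 gives $\vr(U)\geq(1-o(1))\sqrt N$. By c4, the ball of radius $\sqrt N$ in $H^m$ is covered by at most
$$
\left(\frac{1+2\eta+o(1)}{(1-\eta)s}\right)^N
$$
translates of $(1-\eta)sU$. The components of lower degree span a space of dimension $N'=O(d^{m-1})$. By c1 they are covered at radius $\eta sE_m\sqrt d/2$ by $(d^C/s)^{N'}$ balls. Since $N+N'=\dim\HH_K$, we obtain
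$$
\CC(s\epsilon_m,I_K)^{1/\dim\HH_K}\leq\frac{1+2\eta+o(1)}{(1-\eta)s},
$$
uniformly in $s<\eta$. As $\eta$ is arbitrary, the theorem follows. \eop

\section{Asymptotic constants for Gaussian kernels and tensor norms}\label{consequences}

We first apply Theorem \ref{thmgeo} to the geometric class of \cite{JG} and to the Gaussian kernel.

\begin{cor}\label{corgauss}
For every $m\geq3$ there is $C_m'>0$ such that the following hold, with $c_m$ as in Theorem \ref{thmgeo}.
\begin{itemize}
\item[I)] Let $K$ be given by (\ref{kernel}), with a fixed sequence satisfying $0<a_k\leq\theta a_{k-1}$ for $k\geq1$, where $\theta\leq1/2$. If $C_m'\sqrt\theta\leq s\leq c_m$, then
$$
\ln\CC\big(sE_m\sqrt{m!\,a_m}\,d^{(1-m)/2},I_K\big)\approx\frac{d^m}{m!}\ln\frac1s .
$$
\item[II)] Let $K(x,y)=\exp(-\gamma|x-y|^2)$, with fixed $0<\gamma\leq1/4$. If $C_m'\sqrt{2\gamma}\leq s\leq c_m$, then
$$
\ln\CC\big(sE_me^{-\gamma}(2\gamma)^{m/2}d^{(1-m)/2},I_K\big)\approx\frac{d^m}{m!}\ln\frac1s .
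$$
\end{itemize}
\end{cor}

\pf If $b_k\leq\theta b_{k-1}$ and $\theta\leq1/2$, then $\kappa_m\leq\sum_{i\geq1}(m+i)^3\theta^{i/2}\leq C\sqrt\theta$, with $C$ depending only on $m$. For the Gaussian kernel $b_k=e^{-2\gamma}(2\gamma)^k/k!$, and we can take $\theta=2\gamma$. \eop

\medskip
For $K(x,y)=(x\cdot y)^m$, the space $\HH_K$ is the space of real symmetric tensors of order $m$ on $\R^{d+1}$, with the Hilbert--Schmidt norm. The uniform norm is then the injective norm, and its dual $\|\cdot\|_*$ is the nuclear norm. Volumes of unit balls of homogeneous polynomials were estimated up to constant factors in \cite{DP}. In the present case we obtain the constants.

\begin{cor}\label{cortensor}
Fix $m\geq3$. Let $U$ and $U_*$ be the injective and nuclear unit balls of real symmetric tensors of order $m$ on $\R^{d+1}$, and let $g$ be a standard Gaussian symmetric tensor. Then
$$
\vr(U_*)\approx\frac1{\vr(U)}\approx E_m\sqrt{m!}\;d^{(1-m)/2},\qquad\E\|g\|_*\approx\frac{d^{m-1/2}}{m!\,E_m}.
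$$
\end{cor}

\pf We have $\E\|g\|_\infty\approx E_m\sqrt d$, as in (\ref{gs}). By (\ref{width}), $\E\|g\|_\infty\,\E\|g\|_*\leq(1+o(1))(\E|g|)^2$. Hence the two sides of c3 are asymptotically equal, both for $U$ and for $U_*$. \eop

\medskip
In particular $\vr(U)\vr(U_*)\to1$, which is the largest value allowed by the Blaschke--Santal\'o inequality. The upper bound for $\vr(U)$ says that tensors whose injective norm is below the typical value are very rare. The closest published result of this kind that we know is due to Huang and Sellke \cite{HS}. They show that, without an external field, the lower tail of the ground state energy has speed at least $d^2$.

\section{The assumptions on the degree and on the radius}\label{final}

The condition $m\geq3$ cannot be dropped. For $K(x,y)=(x\cdot y)^2$ the uniform norm is the operator norm of a symmetric matrix, and the ground state energy is $\sqrt2$. Formula (\ref{Em}) would then give $\epsilon_2=2/\sqrt d$. But the operator norm ball has volume radius $(1+o(1))e^{1/4}\sqrt d/2$ (\cite{KPT}, following \cite{SR}). By c4, the quantity $\epsilon\,\CC(\epsilon,I_K)^{1/\dim\HH_K}$ is at most $(e^{-1/4}+o(1))\epsilon_2$ for very small $\epsilon$. In our proof the difference appears in Proposition \ref{linear}, whose relative mean square error $d^{1-m/2}$ tends to zero only for $m\geq3$.

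Some restriction on the radius is also needed at both ends. For $\epsilon>\epsilon_m$ the expression $\ln(\epsilon_m/\epsilon)$ is negative. If $b_{m+1}>0$, the lower bound for degree $m+1$ shows that the entropy at $\epsilon_{m+1}/2$ is of order at least $d^{m+1}$, far above the formula for degree $m$. We have not computed $c_m$ and $C_m$, and the constant $1/3$ is not optimal. The exact entropy at the radii between the ranges of Theorem \ref{thmgeo} is not determined here.

\medskip
\noindent{\textsc{Keywords}:} isotropic kernel; covering numbers; Reproducing Kernel Hilbert Space; spherical spin glass; tensor norms

\smallskip
\noindent{\textsc{MSC}:} 47B06; 46E22; 41A46; 52A23; 82D30

\end{document}
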